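# Blackwell Online Learning Explores by Itself

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work shows that Blackwell value iteration becomes an efficient reinforcement learning algorithm when it is run on its own samples. Each state holds a no-regret learner. After every batch of on-policy episodes, the table of action costs is overwritten by sample averages, and an empty average is read as zero. There is no exploration bonus, probability floor, injected noise or importance weight, and no coverage or mixing assumption. In every finite discounted or finite-horizon Markov decision process, 1) regret matching has expected regret $\tilde O(T^{2/3})$ over $T$ episodes with nothing to tune, and 2) exponential weights has expected regret $O(\sqrt{SAT\log A})$ times a polynomial in the horizon, with no logarithm of $T$. With growing batches, the last iterate of the second method is almost surely asymptotically optimal. A version without resets is also given.

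## I. Introduction

An agent in an unknown Markov decision process (MDP) has to find the states worth visiting before it can learn what to do in them. Efficient algorithms contain a device for this purpose. It may be a confidence bonus [1], [2], artificial noise [3], a threshold on visit counts [4], or a greatly inflated initial value [5]. Efficient policy optimization methods likewise add bonuses [6], [7] or a floor on action probabilities [8]. Without such a device, analyses usually assume that the data already cover the relevant states [9].

Online learning suggests that the device might be dispensable. Kash, Sullins and Hofmann [10] replaced the maximum in value iteration by a no-regret learner at each state. Their analysis of sampled updates draws states uniformly, and they left on-policy sampling and almost sure convergence open. Li, Peng and Zhu [11] recast the method through Blackwell approachability [12]. They proposed an on-policy Blackwell $Q$-learning whose attraction is that it has no exploration parameter. Their scheme comes without a rate, and it can get stuck (Section IV). The question behind it remains: can local no-regret learning explore an entire MDP efficiently on its own?

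The closest answers are partial. Koenig and Simmons [13] showed that zero-initialized $Q$-learning with costs explores *deterministic* domains in polynomial time. Li and Lan [14] showed that policy mirror descent explores the *actions* by itself, provided that all states are visited. Ju and Lan [15] assume instead that an optimal policy explores, and Kash, Reyzin and Yu [16] assume ergodicity. The idea that underestimating losses encourages exploration is familiar from bandits [17]. Exponential weights with one-step backups has been studied with a simulator or with given errors [18], [19].

In this paper we answer the question positively for general stochastic MDPs. Our contributions are as follows. 1) The value iteration of [11], with regret matching and on-policy sample averages, has regret $\tilde O(T^{2/3})$ with polynomial constants. This exponent is tight for constant batch sizes. 2) Our main result, Proposition 2, shows that exponential weights attains the optimal order $\sqrt T$, and converges in the last iterate when batches grow. To our knowledge, these are the first polynomial guarantees in general stochastic MDPs for a method that takes every nonempty sample average at face value and has none of the devices above. We also know of no earlier $\sqrt T$ bound that is polynomial in the size of the MDP and free of $\log T$. The dependence on the horizon is worse than that of the minimax algorithms [2].

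Section II fixes notation. Section III presents the scheme and its guarantees, Section IV gives examples, and Section V concludes. All deferred proofs are in the Supplementary.

## II. Background

### A. Markov Decision Process

There are $S$ states and $A\ge2$ actions. Playing $a$ in state $s$ produces a cost $C\in[0,1]$ and a next state $s'$, drawn from a fixed unknown law. The cost has mean $c(s,a)$, and $s'\sim P(\cdot|s,a)$. Rewards $R\in[0,1]$ are converted by $C=1-R$. Each episode starts from an arbitrary fixed distribution $\mu$. We treat two cases together.

- **Discounted.** Here $\gamma\in[0,1)$, and the episode ends with probability $1-\gamma$ after each transition. Put $L=1/(1-\gamma)$ and $D=LSA$.
- **Finite horizon.** Here $\gamma=1$, and the $S$ states are divided into $H$ layers, visited in order. Value functions vanish after the last layer. Put $L=H+1$ and $D=SA$.

For a stationary policy $\pi$, let $P_\pi$ be its transition matrix and $V^\pi$ its expected cost. Let $V^*$ be the optimal cost. In both cases $(I-\gamma P_\pi)^{-1}$ is nonnegative with row sums at most $L$.

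The occupancy $d^\pi(s)$ is the expected number of visits to $s$ in an episode. It satisfies
$$d^\pi=\mu+\gamma d^\pi P_\pi,\qquad \|d^\pi\|_1\le L. \tag{1}$$
Write $d^\pi(s,a)=d^\pi(s)\pi(s,a)$, and define the gap
$$g(s,a)=c(s,a)+\gamma (PV^*)(s,a)-V^*(s)\ge0 .$$
By (1), the suboptimality of $\pi$ is
$$\delta(\pi):=\langle\mu,V^\pi-V^*\rangle=\sum_{s,a}d^\pi(s,a)g(s,a). \tag{2}$$
The regret $\mathrm{Reg}(T)$ is the expected sum of $\delta$ over the policies used in the first $T$ episodes.

### B. Blackwell Approachability

Consider a learner that plays a distribution $\pi_k$ over actions and then sees a cost vector $Q_k$. Its regret vector is
$$R_k=R_{k-1}+\langle\pi_k,Q_k\rangle\mathbf 1-Q_k,\qquad R_0=\mathbf 1 .$$
The learner has no regret when $R_k/k$ approaches the nonpositive orthant. We use two strategies for this Blackwell game [12], [20]:
$$\pi_{k+1}\propto[R_k]^+\quad\text{(regret matching)},$$
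$$\pi_{k+1}\propto e^{\eta R_k}\propto\pi_ke^{-\eta Q_k}\quad\text{(exponential weights)}.$$
Both start from the uniform distribution. They follow the gradient of a quadratic and of an exponential potential, respectively.

## III. Blackwell $Q$-learning on Fresh Samples

### A. The Scheme

Fix positive integers $m_1,m_2,\dots$, place one learner at each state, and set $V_0=0$. Batch $k$ consists of three steps.

1. Play $m_k$ episodes with $\pi_k$. Let $N_k(s,a)$ be the number of them that contain $(s,a)$.
2. Let $Q_k(s,a)$ be the average of $C+\gamma V_{k-1}(s')$ over the first occurrence of $(s,a)$ in each of those episodes. If $N_k(s,a)=0$, let $Q_k(s,a)=0$.
3. At every state $s$, give $Q_k(s)=Q_k(s,\cdot)$ to the learner to obtain $\pi_{k+1}(s)$, and set
$$V_k(s)=\begin{cases}\langle\pi_k(s),Q_k(s)\rangle&\text{for regret matching},\\ \langle\pi_{k+1}(s),Q_k(s)\rangle&\text{for exponential weights}.\end{cases}$$

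The scheme stores $O(SA)$ numbers and makes one backup and one policy update per batch. By induction, $Q_k$ and $V_k$ take values in $[0,L]$. With regret matching it is Blackwell value iteration [11], with expectations replaced by sample averages. Writing zero for an unsampled action already appears in [10], together with importance weights.

Let $\mathbb E_k$ denote expectation given the batches before $k$. We abbreviate
$$d_k=d^{\pi_k},\qquad W_k=V_k-V^*,\qquad \bar Q_k=c+\gamma PV_{k-1},$$
$$\mathcal E_K=\sum_{k=1}^K\mathbb E\,\delta(\pi_k),\qquad M_K=\sum_{k=1}^K\frac1{m_k}.$$

An entry of $Q_k$ may be much too high. Its expectation is never too high, and the bias is small on the pairs that $\pi_k$ visits.

**Lemma 1.** *Let $\varepsilon_k(s,a)=\mathbb E_k[1/(N_k(s,a)+1)]$. Then*

*(a) $\bar Q_k-L\varepsilon_k\le\mathbb E_kQ_k\le\bar Q_k$;*

*(b) $\mathbb E_k(Q_k(s,a)-V^*(s))^2\le(\bar Q_k(s,a)-V^*(s))^2+L^2\varepsilon_k(s,a)$;*

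*(c) $\sum_{s,a}d_k(s,a)\varepsilon_k(s,a)\le D/m_k$.*

A no-regret guarantee compares the learner with a fixed action, and that comparison is linear in $Q_k$. Optimism in expectation is therefore enough, and no confidence interval is needed.

**Lemma 2.** *Suppose that $\sum_{k\le K}V_k(s)\le\min_a\sum_{k\le K}Q_k(s,a)+\rho$ holds surely at every state, for a constant $\rho\ge0$. Let $\sigma_k(s)=\langle\pi_k(s),Q_k(s)\rangle-V_k(s)$. Then*
$$\mathcal E_K\le L\rho+2L^2+LDM_K+\sum_{k=1}^K\mathbb E\big[\langle d_k,\sigma_k\rangle+\langle d_k-d_{k+1},W_k\rangle\big]. \tag{3}$$

Only the agent's own occupancies appear in (3). This is why no coverage assumption will be needed. The last sum is the price of changing the policy while the values are still being propagated.

### B. Regret Matching

For regret matching $\sigma_k=0$. Although it has no step size, Blackwell's orthogonality condition forces it to move slowly.

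**Lemma 3.** *For any cost vectors in $[0,L]^A$, regret matching satisfies*
$$\|[R_K]^+\|_2\le L\sqrt{2AK},\qquad\sum_{k=1}^K\|\pi_{k+1}-\pi_k\|_1^2\le4A\log(1+KL^2).$$

**Proposition 1.** *With regret matching and any batch sizes,*
$$\mathcal E_K\le6L^3\sqrt{SAK\log(1+KL^2)}+LDM_K .$$
*For $m_k=\lceil\sqrt k\rceil$ this gives*
$$\mathrm{Reg}(T)=O\Big(\big(L^3\sqrt{SA\log(2LT)}+LD\big)T^{2/3}\Big),$$
*and the average suboptimality per episode tends to zero almost surely.*

### C. Exponential Weights

To reach $\sqrt T$ we keep $\eta$ constant, so that $\rho=(\log A)/\eta$ does not grow with $K$. We then have to show that the last sum in (3) is of second order.

*1) Movement of the occupancy.* The ratio $d_{k+1}/d_k$ can be very large at remote states, so we work with the Hellinger distance.

**Lemma 4.** *For any two policies $\pi,\pi'$,*
$$\big\|\sqrt{d^{\pi'}}-\sqrt{d^\pi}\big\|_2^2\le L\sum_sd^\pi(s)\,\mathrm{KL}\big(\pi(s)\,\|\,\pi'(s)\big).$$

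*2) Second moment of the table.* Let $\omega\equiv1$ in the discounted case. In the finite-horizon case let $\omega(s)=(1+1/H)^h$ for $s$ in layer $h$. In both cases $1\le\omega\le e$, and
$$\gamma\,\omega(s)=(1-1/L)\,\omega(s')\quad\text{whenever }P(s'|s,a)>0. \tag{4}$$
Define
$$U_k(s)=e^{\eta L}\sum_a\pi_k(s,a)\big(Q_k(s,a)-V^*(s)\big)^2,\qquad u_k=\sum_sd_k(s)\omega(s)U_k(s).$$
The quantity $u_k$ controls both the error $W_k$ and the movement of the policy. In turn, it is controlled by the suboptimality that we want to bound.

**Lemma 5.** *If $\eta\le1/(100L^{5/2})$, then $W_k^2\le U_k$ and*
$$\langle d_k,\sigma_k\rangle+\langle d_k-d_{k+1},W_k\rangle\le4\eta\sqrt L\,u_k, \tag{5}$$
$$\sum_{k=1}^K\mathbb E\,u_k\le6L^2\big(2\mathcal E_K+LDM_K+L^2\big). \tag{6}$$

Substituting (5) and (6) into (3) leaves at most $\mathcal E_K/2$ on the right, which can be absorbed.

**Proposition 2 (main result).** *With exponential weights, any $0<\eta\le1/(100L^{5/2})$ and any batch sizes, for every $K$,*
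$$\sum_{k=1}^K\mathbb E\,\delta(\pi_k)\le3L\Big(\frac{\log A}\eta+D\sum_{k=1}^K\frac1{m_k}\Big). \tag{7}$$
*In particular, the following hold for $\eta=1/(100L^{5/2})$.*

*(i) The constant batch size $m=\lceil\sqrt{\eta DT/\log A}\,\rceil$ gives*
$$\mathrm{Reg}(T)\le120\,L^{9/4}\sqrt{DT\log A}.$$

*(ii) The universal schedule $m_k=\lceil k\log^2(k+1)\rceil$ gives, for all $T\ge2$,*
$$\mathrm{Reg}(T)=O\big((L^{7/2}\log A+LD)\sqrt T\log T\big).$$
*Moreover, almost surely $\delta(\pi_k)\to0$, and $V_k(s)\to V^*(s)$ whenever $\mu(s)>0$.*

For comparison, the minimax lower bound in the finite-horizon case has order $H\sqrt{DT}$ [21]. The bound in (i) exceeds it by a factor $O(H^{5/4}\sqrt{\log A})$, which depends on neither $S$ nor $T$.

### D. A Single Trajectory

The setting of [11] is a discounted MDP without resets. There the agent can mark the end of an episode by tossing a coin of bias $1-\gamma$ after each transition. The next episode begins wherever the agent is. It keeps one copy of the scheme for each starting state, and each episode is played by the corresponding copy.

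**Proposition 3.** *Let every copy use the parameters of Proposition 2(ii). In any finite discounted MDP, the trajectory $(s_t,a_t)$ satisfies, for $T\ge2$,*
$$\mathbb E\sum_{t=1}^Tg(s_t,a_t)=O\big(S(L^{7/2}\log A+LD)\sqrt T\log T\big).$$
*Almost surely, the fraction of suboptimal actions tends to zero. Also almost surely, for every state $s$ visited infinitely often, copy $s$ satisfies $V_k(s)\to V^*(s)$ and $V^{\pi_k}(s)\to V^*(s)$.*

## IV. Examples

**Positive regret alone does not explore.** The online scheme of [11] updates a reward table incrementally and moves $\pi_k$ toward the action played. It samples actions in proportion to $[Q_k-\langle\pi_k,Q_k\rangle\mathbf 1]^+$. Take one state, two actions with rewards $1/2$ and $1$, $Q_0=0$, a uniform $\pi_0$, and step sizes in $(0,1)$. If action 1 is played first, then $Q_k(1)>0=Q_k(2)$ from then on, while $\pi_k$ keeps full support. Only action 1 has positive regret, so action 2 is never tried. The convergence claim of [11] therefore needs an additional hypothesis on visits.

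**Forgetting is needed.** Modify the method of Proposition 2(ii) so that an unvisited entry keeps its previous value. Take one state and $\gamma=0$. Action 1 costs $1/2$, and action 2 has a Bernoulli cost of mean $1/4$. With positive probability the first batch plays action 2 and sees cost 1. Until action 2 is played again, $\pi_k(2)\le\min\{1/2,e^{-\eta(k-1)/2}\}$. Since $\sum_km_ke^{-\eta k/2}<\infty$, with positive probability it is never played again. The regret is linear.

**The sign is needed.** Suppose the table stores rewards, and only one sequence of $H$ actions is rewarded. The table stays zero and the policy stays uniform until that sequence is found, which takes $A^H$ episodes on average. After the substitution $C=1-R$, Proposition 2 solves the same problem in polynomially many episodes.

**The Blackwell strategy matters.** The exponent in Proposition 1 cannot be improved by choosing a better constant batch size.

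**Proposition 4.** *Take one state, $\gamma=0$, and two actions with deterministic costs $2/3$ and $1$. With $K$ batches of any common size $m$, regret matching has $\mathrm{Reg}(mK)=\Omega((mK)^{2/3})$.*

## V. Conclusion

Local no-regret learners, linked by one-step backups, explore any finite MDP efficiently once costs are nonnegative and the table is rebuilt from each batch. This gives a form of the exploration-free Blackwell $Q$-learning sought in [11], with the optimal dependence on the number of episodes. Three matters remain open: the best power of the horizon, bounds with exponentially small failure probability, and whether a single table suffices without resets.

## Supplementary: Proofs

### Proof of Lemma 1

Condition on the earlier batches and fix $(s,a)$. Then $N=N_k(s,a)$ is binomial with parameters $m_k$ and $q$, where $q$ is the probability that an episode contains $(s,a)$. That event is decided before the outcome of the first occurrence is drawn. Hence, given $N=n\ge1$, the entry $Q_k(s,a)$ is an average of $n$ independent variables in $[0,L]$ with mean $\bar Q_k(s,a)$.

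It follows that $\mathbb E_kQ_k(s,a)=\Pr(N\ge1)\bar Q_k(s,a)$. Part (a) follows from $0\le\bar Q_k\le L$ and $\Pr(N=0)\le\varepsilon_k(s,a)$.

Given $N=n\ge1$, the variance is at most $L^2/(4n)\le L^2/(n+1)$. Given $N=0$, the square in (b) equals $V^*(s)^2\le L^2$. This proves (b).

If $q>0$, then
$$\varepsilon_k(s,a)=\frac{1-(1-q)^{m_k+1}}{(m_k+1)q}\le\frac1{m_kq}.$$
We have $d_k(s,a)\le Lq$ in the discounted case and $d_k(s,a)=q$ in the finite-horizon case. Summing over pairs proves (c). ∎

### Proof of Lemma 2

The first step adapts the summation argument of [10]. Let $\pi^*$ be a deterministic policy that is optimal at every state, and let $F=\sum_{k=1}^K\mathbb EV_k$. The hypothesis, Lemma 1(a) and $V_0=0\le V_K$ give
$$F\le Kc_{\pi^*}+\gamma P_{\pi^*}F+\rho\mathbf 1 .$$
Applying $(I-\gamma P_{\pi^*})^{-1}$ yields $F\le KV^*+L\rho\mathbf 1$. Thus
$$\sum_{k=1}^K\mathbb E\langle\mu,W_k\rangle\le L\rho. \tag{8}$$

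Next, note that
$$\bar Q_k(s,a)-V^*(s)=g(s,a)+\gamma(PW_{k-1})(s,a). \tag{9}$$
The occupancy $d_k$ is determined before batch $k$. Multiply the lower bound in Lemma 1(a) by $d_k(s,a)$ and sum. By (1), (2), (9) and Lemma 1(c),
$$\mathbb E_k\langle d_k,W_k+\sigma_k\rangle\ge\delta(\pi_k)+\langle d_k-\mu,W_{k-1}\rangle-LD/m_k .$$
Take expectations, sum over $k$, and use the identity
$$\begin{aligned}\sum_{k=1}^K\big(\langle d_k,W_k\rangle-\langle d_k-\mu,W_{k-1}\rangle\big)={}&\sum_{k=1}^K\big(\langle\mu,W_k\rangle+\langle d_k-d_{k+1},W_k\rangle\big)\\&+\langle d_{K+1}-\mu,W_K\rangle-\langle d_1-\mu,W_0\rangle .\end{aligned}$$
Each boundary term is at most $L^2$ in absolute value, because $0\le d_k-\mu\le d_k$ and $|W_k|\le L$. Now (8) gives (3). ∎

### Proof of Lemma 3

Related uses of the growth of the regret norm, for regret matching$^+$, appear in [22].

Write $z_k=[R_k]^+$ and $r_k=R_k-R_{k-1}$. If $z_{k-1}\ne0$, then $\pi_k\propto z_{k-1}$ gives $\langle z_{k-1},r_k\rangle=0$. Therefore
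$$\langle z_{k-1},z_k\rangle\ge\langle z_{k-1},R_k\rangle=\|z_{k-1}\|_2^2,$$
and so
$$\|z_k-z_{k-1}\|_2^2\le\|z_k\|_2^2-\|z_{k-1}\|_2^2 . \tag{10}$$
In particular, $z_k$ never vanishes. Also,
$$\|z_k\|_2^2\le\|z_{k-1}+r_k\|_2^2\le\|z_{k-1}\|_2^2+AL^2 .$$
Since $\|z_0\|_2^2=A$, we get $\|z_K\|_2^2\le A(1+KL^2)\le2AKL^2$.

By (10) and $1-x\le\log(1/x)$,
$$\|\pi_{k+1}-\pi_k\|_1^2\le\frac{4\|z_k-z_{k-1}\|_1^2}{\|z_k\|_1^2}\le\frac{4A\|z_k-z_{k-1}\|_2^2}{\|z_k\|_2^2}\le4A\log\frac{\|z_k\|_2^2}{\|z_{k-1}\|_2^2}.$$
The sum over $k$ telescopes. ∎

### Proof of Proposition 1

By Lemma 3 we may take $\rho=L\sqrt{2AK}$ in Lemma 2. From (1),
$$(d_{k+1}-d_k)(I-\gamma P_{\pi_{k+1}})=\gamma d_k(P_{\pi_{k+1}}-P_{\pi_k}).$$
Hence $\|d_{k+1}-d_k\|_1\le L\sum_sd_k(s)\|\pi_{k+1}(s)-\pi_k(s)\|_1$. We have $\sum_{k,s}d_k(s)^2\le KL^2$, so Cauchy–Schwarz and Lemma 3 give
$$\sum_{k=1}^K\langle d_k-d_{k+1},W_k\rangle\le2L^3\sqrt{SAK\log(1+KL^2)} .$$
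Each of $L\rho$ and $2L^2$ is also at most this quantity. Thus (3) gives the first claim.

For $m_k=\lceil\sqrt k\rceil$, episode $T$ belongs to a batch $K=O(T^{2/3})$, and $M_K\le2\sqrt K$. Since $\delta\ge0$, we have $\mathrm{Reg}(T)\le m_K\mathcal E_K$, which is the stated bound.

Finally, $\sum_j2^{-j}\mathrm{Reg}(2^j)<\infty$. The average suboptimality therefore tends to zero almost surely along $T=2^j$. Cumulative suboptimality is nondecreasing, so the same holds along all $T$. ∎

### Proof of Lemma 4

Let $\kappa(s)=\mathrm{KL}(\pi(s)\|\pi'(s))$. Let $\nu_t,\nu_t'$ be the laws of the state after $t$ transitions under $\pi,\pi'$, without random termination. Then $d^\pi=\sum_t\gamma^t\nu_t$, where $t$ runs up to $H-1$ in the finite-horizon case.

Relative entropy dominates the squared Hellinger distance. Data processing and the chain rule then give
$$\big\|\sqrt{\nu_t}-\sqrt{\nu_t'}\big\|_2^2\le\mathrm{KL}(\nu_t\|\nu_t')\le\sum_{j<t}\langle\nu_j,\kappa\rangle .$$
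The function $(x,y)\mapsto(\sqrt x-\sqrt y)^2$ is convex and homogeneous of degree one, hence subadditive. Therefore
$$\big\|\sqrt{d^{\pi'}}-\sqrt{d^\pi}\big\|_2^2\le\sum_t\gamma^t\sum_{j<t}\langle\nu_j,\kappa\rangle\le L\sum_j\gamma^j\langle\nu_j,\kappa\rangle=L\langle d^\pi,\kappa\rangle.\qquad∎$$

### Proof of Lemma 5

Put $\alpha=\eta L^{5/2}\le1/100$.

*Step 1: one state.* Fix $s$ and omit it from the notation. For $0\le t\le\eta$, let $p_t\propto\pi_ke^{-tQ_k}$, so that $p_0=\pi_k$ and $p_\eta=\pi_{k+1}$. Since $0\le Q_k\le L$, we have $p_t\le e^{\eta L}\pi_k$. Hence
$$\mathrm{Var}_{p_t}(Q_k)\le\langle p_t,(Q_k-V^*)^2\rangle\le U_k .$$
Jensen's inequality at $t=\eta$ gives $W_k^2\le U_k$.

The derivative of $\langle p_t,Q_k\rangle$ is $-\mathrm{Var}_{p_t}(Q_k)$. Also, $\mathrm{KL}(p_0\|p_\eta)+\mathrm{KL}(p_\eta\|p_0)=\eta\sigma_k$. Consequently
$$\sigma_k\le\eta U_k,\qquad\mathrm{KL}(\pi_k\|\pi_{k+1})\le\eta^2U_k. \tag{11}$$

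*Step 2: change of occupancy.* Let $h_k=\|\sqrt{d_{k+1}}-\sqrt{d_k}\|_2$. By Lemma 4, (11) and $\omega\ge1$,
$$h_k\le\eta\sqrt{Lu_k}.$$
Step 1 gives $\|\sqrt{d_k\omega}\,W_k\|_2\le\sqrt{u_k}$. Since $\sqrt\omega\,|W_k|\le2L$, the triangle inequality gives
$$\big\|\sqrt{d_{k+1}\omega}\,W_k\big\|_2\le\sqrt{u_k}+2Lh_k\le(1+2\alpha/L)\sqrt{u_k}. \tag{12}$$
Factor $d_k-d_{k+1}$ as a difference of squares. By Cauchy–Schwarz,
$$\langle d_k-d_{k+1},W_k\rangle\le h_k\Big(\big\|\sqrt{d_k}\,W_k\big\|_2+\big\|\sqrt{d_{k+1}}\,W_k\big\|_2\Big)\le3\eta\sqrt L\,u_k .$$
By (11), $\langle d_k,\sigma_k\rangle\le\eta u_k$. This proves (5). All these inequalities hold on every sample path, so the dependence between $d_{k+1}$ and $W_k$ causes no difficulty.

*Step 3: contraction.* Write $w=\gamma(PW_{k-1})(s,a)$ and $g=g(s,a)$. We have $w\le L$, and $g+w\le L$ by (9). Since $g\ge0$,
$$(g+w)^2=w^2+g(g+2w)\le\gamma^2(PW_{k-1}^2)(s,a)+2Lg .$$
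By (1) and (4), every $f\ge0$ satisfies
$$\sum_{s,a}d_k(s,a)\,\omega(s)\,\gamma^2(Pf)(s,a)\le(1-1/L)\langle d_k\omega,f\rangle .$$
Combine these two inequalities with Lemma 1(b), (c) and $e^{1+\eta L}\le3$ to obtain
$$\mathbb E_ku_k\le6L\,\delta(\pi_k)+\frac{3L^2D}{m_k}+e^{\eta L}(1-1/L)\langle d_k\omega,W_{k-1}^2\rangle .$$
For $k=1$ the last term is at most $3L^3$. For $k\ge2$, use (12) at time $k-1$ and $\eta L\le\alpha/L$. The last term is then at most
$$e^{5\alpha/L}(1-1/L)\,u_{k-1}\le\Big(1-\frac1{2L}\Big)u_{k-1},$$
because $e^{x/2}(1-x)\le e^{x/2}(1-x/2)^2\le1-x/2$ for $x\in[0,1]$.

Taking expectations and summing over $k$ gives
$$\frac1{2L}\sum_{k=1}^K\mathbb E\,u_k\le6L\mathcal E_K+3L^2DM_K+3L^3,$$
which is (6). ∎

### Proof of Proposition 2

Fix a state and let $Z_k=\sum_a\pi_k(a)e^{-\eta Q_k(a)}$. Then
$$0\le\mathrm{KL}(\pi_{k+1}\|\pi_k)=-\eta V_k-\log Z_k,\qquad\prod_{k\le K}Z_k=\frac1A\sum_ae^{-\eta\sum_{k\le K}Q_k(a)} .$$
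Thus Lemma 2 applies with $\rho=(\log A)/\eta$. Since $24\eta L^{5/2}\le1/4$, Lemma 5 turns (3) into
$$\mathcal E_K\le L\rho+2L^2+LDM_K+\tfrac14\big(2\mathcal E_K+LDM_K+L^2\big).$$
Hence $\mathcal E_K\le2L\rho+\frac92L^2+\frac52LDM_K$. This implies (7), since $L\rho\ge100L^{7/2}\log2\ge\frac92L^2$.

(i) Here $\rho=100L^{5/2}\log A\ge1$ and $m=\lceil\sqrt{DT/\rho}\,\rceil$. With $K=\lceil T/m\rceil$,
$$\mathrm{Reg}(T)\le m\mathcal E_K\le3L(m\rho+DK)\le3L\big(2\sqrt{\rho DT}+\rho+D\big).$$
If $\rho\le T$ and $D\le T$, this is at most $12L\sqrt{\rho DT}$. Otherwise $\rho D>T$, and the same bound follows from $\mathrm{Reg}(T)\le LT$. Substituting $\rho$ gives (i).

(ii) The series $\sum_k1/m_k$ converges, so $\sup_K\mathcal E_K=O(L\rho+LD)$. If episode $T$ belongs to batch $K\ge2$, then $T\ge\sum_{k<K}m_k=\Omega(K^2\log^2K)$ and $K\le T$. Hence $m_K=O(\sqrt T\log T)$, and $\mathrm{Reg}(T)\le m_K\mathcal E_K$ gives the regret bound.

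By (6) and monotone convergence, $\sum_k\delta(\pi_k)$ and $\sum_ku_k$ both have finite expectation. Their terms therefore tend to zero almost surely. Finally, $\mu(s)W_k(s)^2\le u_k$. ∎

### Proof of Proposition 3

For each state $s$, generate independently an infinite run of the scheme in which every episode starts at $s$. Build a trajectory by appending, whenever an episode is to begin at $s$, the next unused episode of run $s$. Given everything appended so far, that episode follows the current policy of run $s$ with fresh randomness. The resulting trajectory therefore has the same law as the agent's.

Its first $T$ steps use only the first $T$ episodes of each run. Since $g\ge0$, equation (2) bounds $\mathbb E\sum_{t\le T}g(s_t,a_t)$ by the sum of the $S$ regrets. Proposition 2(ii) gives the displayed bound.

The dyadic argument in the proof of Proposition 1 shows that the average gap tends to zero almost surely. There are only finitely many positive gaps, so the fraction of suboptimal actions also tends to zero.

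Each arrival at $s$ starts a new episode with probability $1-\gamma$, by an independent coin. A state visited infinitely often thus almost surely starts infinitely many episodes. The remaining claims follow from Proposition 2(ii), applied to run $s$. ∎

### Proof of Proposition 4

Let $x_k=\pi_k(2)$ and $X=\sum_{k\le K}x_k\ge1/2$. The regret is $m\,\mathbb EX/3$. Let $n$ be the number of batches in which action 2 is played, and $n'$ the number in which action 1 is not played. Then $\mathbb En\le m\,\mathbb EX$ and $\mathbb En'\le\mathbb EX$. Put $Y=X+n'$, so that $\mathbb EY\le2\,\mathbb EX$.

Let $y_k=Q_k(2)-Q_k(1)$. It equals $-2/3$ if action 2 is not played, $1/3$ if both actions are played, and $1$ otherwise. In batch $k$, the two coordinates of $R$ increase by $x_ky_k$ and $-(1-x_k)y_k$. Thus $R_k(1)\le1+X$ for all $k\le K$. By Lemma 3,
$$2\sqrt K\ge R_K(2)\ge\tfrac23(K-n-X)-\tfrac13n-\tfrac23n'=\tfrac23K-n-\tfrac23Y. \tag{13}$$
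Taking expectations gives $(m+\frac43)\mathbb EX\ge\frac23K-2\sqrt K$. Together with $X\ge1/2$, this shows $m\,\mathbb EX=\Omega(K)$.

For at least $2n-K-1$ indices $k$, action 2 is played in both batch $k$ and batch $k+1$. For such $k$ we have $R_k(2)>0$, and hence $R_{k-1}(2)>(1-x_k)/3$. Regret matching satisfies
$$x_k[R_{k-1}(1)]^+=(1-x_k)[R_{k-1}(2)]^+ .$$
Therefore $x_k(1+X)\ge(1-x_k)^2/3$. Treating $x_k\le1/2$ and $x_k>1/2$ separately gives $x_k\ge1/(12(1+X))$.

Summing over these indices and using (13),
$$12Y(1+Y)\ge12X(1+X)\ge2n-K-1\ge\tfrac13K-\tfrac43Y-4\sqrt K-1 .$$
Since $Y\ge1/2$, it follows that $Y=\Omega(\sqrt K)$ on every sample path. Hence $\mathbb EX=\Omega(\sqrt K)$. The regret is thus $\Omega(\max\{K,m\sqrt K\})$, and
$$\max\{K,m\sqrt K\}\ge K^{1/3}(m\sqrt K)^{2/3}=(mK)^{2/3}.\qquad∎$$
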